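# All δ-Passive Dynamics Converge on All Road Networks Exactly When Delays Are Averaged With a Convex Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study congestion games in which drivers respond to weighted averages of past link delays. Arcak and Martins proved that δ-passive evolutionary dynamics converge to the Nash equilibria when the weights decay exponentially. We determine all weights with this property. Convergence holds for every network with nondecreasing delay functions and every δ-passive dynamics if and only if the weights have a convex density, apart from a possible atom at lag zero. The positive result allows mixed autonomy and different kernels on different links. For every other kernel, some road network has a periodic orbit under pairwise comparison dynamics. We also characterize the larger class of kernels that suits Smith's dynamics on all networks. It excludes sliding windows, Gaussian weights, and any kernel with an atom at a positive lag, however small. Finally, even exponential smoothing makes Smith's dynamics oscillate on some network if it is applied to the link loads instead of the delays.

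## I. Introduction

Consider populations of drivers who repeatedly revise their routes on the basis of reported link delays. A report is typically an average of past measurements, and we call the weights of this average its *memory kernel*. The kernel does not change the Nash equilibria, but it can determine whether the drivers reach them.

### A. Motivation

In [1, Section VI], Arcak and Martins pass each link delay of a mixed autonomy congestion game through a first-order filter. With a storage function built from the Legendre transform, they prove global asymptotic stability for δ-passive evolutionary dynamics, such as Smith's [2]. The result holds on every network, so a provider of traffic information can use this filter without knowing the roads or the demand.

A first-order filter is an exponential kernel. We ask which other kernels carry the same guarantee. May the provider report the mean delay of the last ten minutes, or blend the current delay with a little of yesterday's? May it smooth the vehicle counts and compute the delays afterwards?

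### B. Main Contributions and Comparison With Earlier Work

We obtain three results for networks with nondecreasing, continuously differentiable delay functions.

1. A family of kernels guarantees convergence for all δ-passive dynamics on all networks if and only if each member is convex (Theorem 2).
2. It does so for Smith's dynamics if and only if convolution with one nonzero convex measure makes all members convex (Theorem 3).
3. Exponential smoothing of the loads fails on some network, for every time constant (Theorem 4).

Each failure is an exact periodic orbit on a finite road network in which drivers may use every path. These networks come from an existence argument, have many origin-destination pairs, and contain links of constant delay. We do not bound their size or claim that the orbits attract.

Fox and Shamma [4] introduced δ-passivity, building on [3], and treated first-order smoothing of affine games. Nonlinear potential games were treated in [5]. Hankins et al. [6] handle general first-order payoff modifications by combining δ-passivity with counterclockwise dissipativity. Jeng and Martins [7] use a Bregman divergence as storage for first-order anticipation. These are sufficient conditions. Summing the storage functions of [1] covers finite mixtures of exponentials, but no kernel with finite memory other than the instantaneous report.

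The converse results in [8], [9] start from a learning rule that is not passive and construct a destabilizing game. Here the rules are δ-passive and the games must be congestion games. Oscillations caused by averaged or stale traffic information have long been known [10], [11], but we know of no earlier characterization of the kernels that exclude them.

Several ideas come from elsewhere. Lemma 1 is a storage form of the Zames–Falb inequality [12], and convex kernels are classical in the stability theory of delay equations [13]. Kharitenko and Scherer [14] used duality and shifted copies of a signal to prove that the discrete-time Zames–Falb test is exact when multivariable nonlinearities are allowed. Our converse uses both devices, but must realize the oscillation exactly, with prescribed dynamics and scalar delays on a graph. Appendix B also uses the link between maximum principles and Lévy–Khintchine formulas [15].

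### C. Outline

Section II describes the model, and Section III proves convergence. Section IV gives the characterizations and examples. Section V treats smoothed loads. The appendices construct the periodic orbits.

## II. Model Description

A network is a finite directed graph with finitely many populations. Population $r$ has mass $m^r>0$, weight $w^r>0$, an origin and a destination. Its routes are the paths between them that repeat no link, and $R^r$ is its route-link incidence matrix. Its state $x^r\ge0$ has entries summing to $m^r$. The vector of link loads is
$$z=\sum_r w^r (R^r)^Tx^r .$$
The mixed autonomy model of [1] has $w^r=\mu\in(0,1)$ for autonomous vehicles and $w^r=1$ otherwise. All our counterexamples have $w^r=1$.

Link $\ell$ has a nondecreasing $C^1$ delay function $\Phi_\ell:\mathbb R\to(0,\infty)$. The game is $F^r(x)=-R^r\Phi(z)$, and $NE(F)$ is its set of Nash equilibria.

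**Definition 1 (Memory kernel).** A kernel is a Borel probability measure on $[0,\infty)$. Given kernels $\kappa_\ell$, the reported delays and the payoffs are
$$q_\ell(t)=\int\Phi_\ell(z_\ell(t-s))\,\kappa_\ell(ds),\qquad p^r=-R^rq. \tag{1}$$

We abbreviate the integral as $\kappa_\ell*\Phi_\ell(z_\ell)$. The filter of [1] is the kernel $e_\tau=\tau^{-1}e^{-s/\tau}ds$.

For $t\ge0$, each population follows an evolutionary dynamics model (EDM) $\dot x^r=\nu^r(x^r,p^r)$, where $\nu^r$ is locally Lipschitz and leaves the state space invariant. An initial condition consists of $x(0)$ and a bounded Lipschitz load history on $(-\infty,0]$ that agrees with $x(0)$. Picard iteration gives a unique solution, along which $z$, $q$ and $p$ are bounded and Lipschitz on $\mathbb R$.

**Definition 2 (δ-passivity).** An EDM is δ-passive if $\nu(x,p)=0$ exactly when $x$ is a best response to $p$, and there is a $C^1$ function $S\ge0$ with
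$$\nabla_pS=\nu,\qquad \sigma:=-\nu^T\nabla_xS\ge0,$$
such that $S$ and $\sigma$ vanish exactly where $\nu$ does.

This is equivalent to Nash stationarity together with [1, Definition 4] for the passivity supply rate.

A *rate function* is a Lipschitz function that is positive on $(0,\infty)$ and zero elsewhere. An impartial pairwise comparison (IPC) EDM has rate functions $\phi_j$ and
$$\nu_i=\sum_jx_j\phi_i(p_i-p_j)-x_i\sum_j\phi_j(p_j-p_i).$$
It is *monotone* if all $\phi_j$ are nondecreasing. Smith's EDM has $\phi_j(u)=[u]_+$. Every IPC EDM is δ-passive [3], [1], with
$$S=x^TG(p),\qquad G_i(p)=\sum_j\int_0^{p_j-p_i}\phi_j(u)\,du. \tag{2}$$

**Definition 3 (Safe family).** A nonempty family $\mathcal K$ of kernels is safe for a class of EDMs if $\operatorname{dist}(x(t),NE(F))\to0$ for every network with kernels in $\mathcal K$, every choice of EDMs from the class, and every initial condition.

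A *periodic orbit* is a nonconstant periodic $x$ that solves the equations on all of $\mathbb R$. It rules out safety. Indeed, an orbit approaching $NE(F)$ would lie in $NE(F)$. Adding the weighted equilibrium inequalities at two equilibria gives $\sum_\ell(\Phi_\ell(z_\ell)-\Phi_\ell(z'_\ell))(z_\ell-z_\ell')\le0$, so all equilibria have the same delays. Hence $p=F(x)$ along the orbit, and $\dot x=0$.

**Definition 4 (Convex measure).** The cone $\mathcal C$ consists of the measures $h=b\delta_0+g(s)ds$ on $[0,\infty)$ such that $b\ge0$ and $g$ is nonnegative, nonincreasing, convex on $(0,\infty)$, and integrable near zero. A kernel is convex if it belongs to $\mathcal C$.

Examples are $\delta_0$, $e_\tau$, the power law $(1+s)^{-2}ds$, and the linearly tapered window $2[1-s]_+ds$.

## III. Storage Functionals and a Convergence Theorem

Taking $a=g(\infty)$ and $\lambda=g''$, we can describe each $h\in\mathcal C$ by a nonnegative triple $(a,b,\lambda)$ with
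$$g(s)=a+\int_{(0,\infty)}[\xi-s]_+\lambda(d\xi),\qquad \int\min(\xi,\xi^2)\lambda(d\xi)<\infty .$$
Every such triple defines an element of $\mathcal C$. For bounded Lipschitz $u$, set
$$\Delta_\xi u(t)=\int_0^\xi\big(u(t)-u(t-s)\big)ds,\qquad L_hu=au+b\dot u+\int\Delta_\xi u\,\lambda(d\xi).$$
If $u$ has compact support, then $L_hu=h*\dot u$. Therefore, whenever $\kappa$ is a kernel and $h,h*\kappa\in\mathcal C$,
$$L_h(\kappa*u)=L_{h*\kappa}u\quad\text{a.e.} \tag{3}$$
Cutting off $u$ and using dominated convergence extends (3) to all bounded Lipschitz $u$.

**Lemma 1.** Let $h\in\mathcal C$, let $\Phi$ be a delay function, and let $z$ be bounded and Lipschitz. Then $\int_0^t\dot z\,L_h\Phi(z)$ is bounded below for $t\ge0$.

*Proof.* Let $\Theta'=\Phi$ and $D(u,v)=\Theta(u)-\Theta(v)-\Phi(v)(u-v)\ge0$. The functional
$$Q_\xi(t)=\int_{t-\xi}^tD\big(z(t),z(v)\big)dv$$
satisfies $0\le Q_\xi\le C\min(\xi,\xi^2)$ and, almost everywhere,
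$$\dot Q_\xi=\dot z\,\Delta_\xi\Phi(z)-D\big(z(t),z(t-\xi)\big)\le\dot z\,\Delta_\xi\Phi(z).$$
Integrate in time and against $\lambda$. The remaining terms are $a\frac{d}{dt}\Theta(z)$, whose integral is bounded, and $b\Phi'(z)\dot z^2\ge0$. ∎

**Lemma 2.** Suppose that $h=\delta_0$ and the EDM is δ-passive, or that $h\in\mathcal C\setminus\{0\}$ and the EDM is monotone IPC. There is a continuous $\sigma_h\ge0$, vanishing only where $\nu=0$, such that for every bounded Lipschitz input $p$ and some constant $C$,
$$\int_0^t\dot x^TL_hp\ \ge\ \int_0^t\sigma_h(x,p)-C,\qquad t\ge0 .$$

*Proof.* The identity $\dot x^T\dot p=\dot S+\sigma$ settles the first case, and the $b$ term in the second. For the $a$ term, note that
$$\nu^Tp=\sum_{i,j}x_i(p_j-p_i)\phi_j(p_j-p_i)$$
is nonnegative and vanishes only at best responses.

For the $\lambda$ term, let $\Lambda_s$ be the flow of $d\pi/ds=G(\pi)$, with $G$ from (2). Along this flow every coordinate is nondecreasing and the largest is constant. As in [3], $\pi_j>\pi_i$ implies $G_j(\pi)<G_i(\pi)$. Thus
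$$\frac{d}{ds}G_i(\pi)=\sum_j\phi_j(\pi_j-\pi_i)\big(G_j(\pi)-G_i(\pi)\big)\le0,$$
strictly unless $\pi_i$ is maximal. It follows that
$$\sigma^\xi(x,p):=\xi S(x,p)-x^T(\Lambda_\xi p-p)=\int_0^\xi x^T\big(G(p)-G(\Lambda_sp)\big)ds$$
is nonnegative and vanishes only at best responses. Define
$$U_\xi(t)=\int_{t-\xi}^tx(t)^T\big(\Lambda_{v+\xi-t}\,p(v)-p(v)\big)dv\ge0 .$$
For bounded $p$, both $\sigma^\xi$ and $U_\xi$ are at most $C\min(\xi,\xi^2)$.

Write $\pi=\Lambda_{v+\xi-t}\,p(v)$. The $t$-derivative of the integrand of $U_\xi$ is $\dot x^T(\pi-p(v))-S(x,\pi)$. Monotonicity makes $S(x,\cdot)$ convex, so
$$S(x,\pi)\ge S(x,p(t))+\dot x^T(\pi-p(t)).$$
The derivative is therefore at most $\dot x^T(p(t)-p(v))-S(x,p(t))$. Adding the boundary term $x^T(\Lambda_\xi p-p)$ gives
$$\dot U_\xi\le\dot x^T\Delta_\xi p-\sigma^\xi(x,p).$$
Integrate, and take $\sigma_h=a\,\nu^Tp+b\,\sigma+\int\sigma^\xi\lambda(d\xi)$. This function is continuous by dominated convergence. ∎

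**Theorem 1.** Suppose that $h\in\mathcal C\setminus\{0\}$ and $h*\kappa_\ell\in\mathcal C$ for every link. If all EDMs are monotone IPC, or if $h=\delta_0$ and all EDMs are δ-passive, then every solution converges to $NE(F)$.

*Proof.* By (1) and (3),
$$\sum_rw^r(\dot x^r)^TL_hp^r=-\sum_\ell\dot z_\ell\,L_{h*\kappa_\ell}\Phi_\ell(z_\ell).$$
Lemmas 1 and 2 give $\int_0^\infty\sigma_h^r(x^r,p^r)dt<\infty$ for every $r$. The integrand is uniformly continuous, so it tends to zero. Compactness then gives $\dot x\to0$.

Hence $z(t)-z(t-s)\to0$ for every $s$, and dominated convergence gives $p-F(x)\to0$. Thus $\nu(x,F(x))\to0$, and every limit point of $x$ is a Nash equilibrium. ∎

**Remark 1 (Lyapunov stability).** For convex kernels, the functional $\sum_rw^rS^r+\sum_\ell\int Q_{\ell,\xi}\,\lambda_\ell(d\xi)$ is nonnegative and nonincreasing. It starts small if $x(0)$ is near an equilibrium and the load history is uniformly near the equilibrium loads, with a small Lipschitz constant. Then $S^r$, $\dot x$ and $p-F(x)$ stay small, so $x$ stays near $NE(F)$.

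## IV. Converse Theorems

To cover Section V as well, we say that a link has *type* $(\kappa,\gamma)$ if it reports
$$q=\kappa*\Phi(\gamma*z),$$
where $\kappa$ is a kernel and $\gamma$ is $\delta_0$ or some $e_\tau$. Model (1) has $\gamma=\delta_0$. Write
$$(z\star\kappa)(s)=\int z(s+v)\,\kappa(dv).$$

**Proposition 1.** Let $\mathcal J$ be a nonempty set of types. Suppose that no network with types in $\mathcal J$ has a periodic orbit under Smith's EDM. Then there is $h\in\mathcal C\setminus\{0\}$ such that
$$\int(z\star\kappa)''\,dh\ge0 \tag{4}$$
whenever $(\kappa,\gamma)\in\mathcal J$, $z\in C_c^\infty(\mathbb R)$, and $\gamma*z$ is nonnegative, compactly supported, and zero at $0$. If there is no periodic orbit under any IPC EDMs, then $h$ can be chosen with $\lambda=0$.

The proof is in the appendices. For a type $(\kappa,\delta_0)$, condition (4) implies
$$h*\kappa\in\mathcal C. \tag{5}$$
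To see this, note that $\int z''\,d(h*\kappa)\ge0$ for all nonnegative $z\in C_c^\infty((0,\infty))$. So $h*\kappa$ has a convex density on $(0,\infty)$. Its mass on each unit interval is at most $h([0,1])$, so this density is nonincreasing and integrable near zero.

**Theorem 2.** For a nonempty family $\mathcal K$ of kernels, the following are equivalent:

i) $\mathcal K$ is safe for δ-passive EDMs.

ii) No network with kernels in $\mathcal K$ has a periodic orbit under IPC EDMs.

iii) Every kernel in $\mathcal K$ is convex.

*Proof.* Theorem 1 gives iii) ⇒ i), and i) ⇒ ii) was shown in Section II. Assume ii). Proposition 1 and (5) give $a,b\ge0$, not both zero, such that
$$b\kappa+a\,\kappa([0,s])\,ds\in\mathcal C,\qquad\kappa\in\mathcal K.$$
If $b=0$, then $\kappa([0,s])$ is nonincreasing, so $\kappa=\delta_0$.

If $b>0$, then on $(0,\infty)$ the measure $b\kappa$ has density $g(s)-a\kappa([0,s])$, with $g$ convex and nonincreasing. This density is nonincreasing, so $\kappa([0,s])$ is concave. The density is therefore convex. ∎

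**Theorem 3.** For a nonempty family $\mathcal K$ of kernels, the following are equivalent:

i) $\mathcal K$ is safe for monotone IPC EDMs.

ii) No network with kernels in $\mathcal K$ has a periodic orbit under Smith's EDM.

iii) There is $h\in\mathcal C\setminus\{0\}$ with $h*\kappa\in\mathcal C$ for all $\kappa\in\mathcal K$.

*Proof.* Theorem 1 gives iii) ⇒ i), and i) ⇒ ii) is as before. Proposition 1 and (5) give ii) ⇒ iii). ∎

Convex kernels thus form the largest family that can be mixed with all the filters of [1], even if every driver follows Smith's protocol.

**Corollary 1.** If $\mathcal K$ contains $e_\tau$ for arbitrarily large $\tau$, then it is safe for Smith's EDM if and only if all its members are convex.

*Proof.* Take $h$ as in Theorem 3. The density of $\tau\,h*e_\tau$ is nonincreasing and tends to $h([0,s])$ as $\tau\to\infty$. Hence $h$ is a multiple of $\delta_0$. The converse is Theorem 1. ∎

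### A. Example: Echoes, Windows and a Nonconvex Kernel

**Corollary 2.** Suppose that

a) $\kappa$ has an atom at some $\xi>0$, or

b) on some interval $[0,\epsilon)$, $\kappa$ has a $C^1$ density $k$ with $k(0)>0$ and $k'(0)\ge0$.

Then Smith's EDM has a periodic orbit on some network in which every link uses $\kappa$.

*Proof.* Otherwise some nonzero $h=b\delta_0+g\,ds\in\mathcal C$ has $h*\kappa\in\mathcal C$.

a) If $b>0$, then $h*\kappa$ has an atom at $\xi$. If $g$ is unbounded, its density is unbounded near $\xi$. Otherwise its density is $g(0+)\kappa([0,s))$ plus a continuous function, and jumps at $\xi$. Each case is impossible.

b) Near zero, the density of $h*\kappa$ has derivative $bk'+k(0)g+g*k'\le0$. Letting $s\downarrow0$ gives $g=0$, so $\kappa$ is convex. But a convex density with $k(0)>0$ and $k'(0)\ge0$ is not integrable. ∎

Part a) covers $(1-\epsilon)\delta_0+\epsilon\delta_1$ for every $\epsilon\in(0,1]$. Part b) covers sliding windows and the half-Gaussian kernel. The half-Gaussian, and the two-atom kernel with $\epsilon<1/2$, have Fourier transforms with positive real part. Positive realness of the filter is therefore not enough.

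The classes in Theorems 2 and 3 do differ. The kernel $\kappa=\frac12\delta_0+\frac12se^{-s}ds$ is not convex. With $h=e^{-s}ds$, however, $h*\kappa$ has density $\frac12e^{-s}(1+s^2/2)$, whose second derivative is $\frac14e^{-s}(s-2)^2$. This kernel is safe for monotone IPC EDMs but not for all IPC EDMs.

## V. Smoothing the Loads

We now interchange the filter and the delay function in the model of [1]:
$$\tau\dot v_\ell=-v_\ell+z_\ell,\qquad q_\ell=\Phi_\ell(v_\ell). \tag{6}$$
The two models agree for affine delays and have the same linearization at equilibria.

**Theorem 4.** For every $\tau>0$, there is a network on which Smith's EDM with (6) has a periodic orbit.

*Proof.* Suppose not, and apply Proposition 1 to the type $(\delta_0,e_\tau)$. Taking $z=v+\tau v'$ gives
$$\int(v''+\tau v''')\,dh\ge0$$
for all nonnegative $v\in C_c^\infty(\mathbb R)$ with $v(0)=0$. By cutting off, we may use $v(s)=s^2e^{-\zeta s}$ for any $\zeta>0$. With $\tilde h(\zeta)=\int e^{-\zeta s}dh$, the inequality says that $(1-\tau\zeta)\zeta^2\tilde h(\zeta)$ is convex in $\zeta$.

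On the other hand,
$$\zeta\tilde h(\zeta)=a+b\zeta+\int\!\!\int_0^\xi(1-e^{-\zeta s})\,ds\,\lambda(d\xi)$$
is positive and nondecreasing. So $(1-\tau\zeta)\zeta^2\tilde h(\zeta)$ tends to $-\infty$ at least quadratically, which no convex function does. ∎

## VI. Conclusion

The guarantee that Arcak and Martins proved for exponential smoothing of delays extends exactly to the convex kernels. Smith's dynamics tolerate a larger class, which we also characterized, but they do not tolerate exponential smoothing of the loads on all networks. It remains open how small the oscillating networks can be, and which further kernels become safe with a single origin-destination pair.

## Appendix A: From Cross-Spectra to Road Networks

Fix $\mathcal J$. Let $\mathcal A$ consist either of Smith's rate function alone or of all rate functions.

For $T>4$, put $\omega=2\pi/T$. For $T$-periodic functions, $\langle f,g\rangle$ is the mean of $fg$, and $\hat f_n$ is the $n$th Fourier coefficient. Let $\mathcal P_M$ be the real trigonometric polynomials of degree at most $M$, and put
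$$[f,g]=\big(\hat f_n\overline{\hat g_n}\big)_{n=1}^M\in\mathbb C^M .$$

Fix one type in $\mathcal J$. Call $T$ *admissible* if the Fourier transform of its $\kappa*\gamma$ is nonzero at every $n\omega$. This transform is the boundary function of a nonzero bounded analytic function on a half-plane, so its zeros form a null set [16]. Almost every $T$ is therefore admissible.

Consider a population with two routes and a rate function $\phi\in\mathcal A$. If the first route has payoff advantage $p$, its share $y$ obeys
$$\dot y=(1-y)\phi(p)-y\phi(-p).$$
For continuous periodic $p\not\equiv0$, this linear equation has a unique periodic solution, which we call the *response*. It takes values in $[0,1]$ and depends continuously on $p$ in the uniform norm.

Define two convex cones in $\mathbb C^M$:

- $\mathcal E_M$ is generated by the vectors $[y,p]$, where $p\in\mathcal P_M\setminus\{0\}$ and $y$ is its response for some $\phi\in\mathcal A$.
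- $\mathcal L_M$ is generated by the vectors $[z,\kappa*\Phi(\gamma*z)]$, where $z\in\mathcal P_M$, $(\kappa,\gamma)\in\mathcal J$, and $\Phi$ is bounded, nondecreasing and $C^1$.

**Lemma 3.** If $T$ is admissible and the interior of $\mathcal E_M$ meets $-\mathcal L_M$, then some network with types in $\mathcal J$ has a periodic orbit under IPC EDMs with rate functions in $\mathcal A$.

*Proof.* **Step 1: Matching the spectra.** Take $V$ in the intersection. With $\Phi$ linear on the relevant range and $z$ a single harmonic, we obtain an element of $\mathcal L_M$ whose only nonzero coordinate is any prescribed one. Subtracting small elements of this kind, we may assume that every $V_n\ne0$.

Since $V$ is interior to $\mathcal E_M$, we can write
$$V=\sum_r\bar m_r[Y_r,P_r]=-\sum_\ell[Z_\ell,Q_\ell],$$
where $\bar m_r>0$ and the vectors $[Y_r,P_r]$ span $\mathbb C^M$ over $\mathbb R$. Here $Y_r$ is the response to $P_r$ for $\phi_r$, and $Q_\ell=\kappa_\ell*\Phi_\ell(\gamma_\ell*Z_\ell)$. Shifting the argument of $\Phi_\ell$, we may assume that $Z_\ell$ has mean zero.

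Let $\beta_{\ell r}\in\mathcal P_M$ have mean zero and Fourier coefficients $\hat Z_{\ell,n}\overline{\hat P_{r,n}}/V_n$ for $1\le n\le M$. Comparing coefficients gives
$$P_r(t)=\hat P_{r,0}-\sum_\ell\langle\beta_{\ell r},Q_\ell(t+\cdot)\rangle . \tag{7}$$
Likewise, for any $m$ and $y$ with $\sum_rm_r[y_r,P_r]=V$,
$$Z_\ell(t)=\sum_rm_r\langle\beta_{\ell r},y_r(t-\cdot)\rangle . \tag{8}$$

**Step 2: An exact finite system.** Let $C$ bound every $\phi_r$ on $[-\|P_r\|_\infty-1,\|P_r\|_\infty+1]$. Let $\Omega$ be the compact convex set of tuples $(y_r)$ of periodic $C$-Lipschitz functions with $\|y_r-Y_r\|_\infty\le\epsilon$. For small $\epsilon$, the spanning property gives continuous positive functions $m_r(y)$ on $\Omega$ with
$$\sum_rm_r(y)[y_r,P_r]=V. \tag{9}$$

For $j\in\mathbb Z/N\mathbb Z$, choose a rational number $\beta^N_{\ell r}(j)$ within $N^{-2}$ of $\beta_{\ell r}(jT/N)/N$. For $y\in\Omega$, define
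$$\begin{aligned}
z_\ell(t)&=\sum_{r,j}m_r(y)\,\beta^N_{\ell r}(j)\,y_r(t-jT/N),\\
q_\ell&=\kappa_\ell*\Phi_\ell(\gamma_\ell*z_\ell),\\
p_r(t)&=\hat P_{r,0}-\sum_{\ell,j}\beta^N_{\ell r}(j)\,q_\ell(t+jT/N).
\end{aligned}$$
By (7)–(9) and equicontinuity, $z_\ell\to Z_\ell$, $q_\ell\to Q_\ell$ and $p_r\to P_r$ as $N\to\infty$, uniformly in $t$ and in $y\in\Omega$.

For large $N$, the map that sends $y$ to the responses to the $p_r$ is therefore a continuous self-map of $\Omega$. Schauder's theorem gives a fixed point. It is nonconstant by (9), since $V\neq0$.

Now make $N$ copies of each population and link, with time shifts $jT/N$. After relabeling, we have a nonconstant periodic solution of a finite system
$$z_\ell=\sum_rB_{\ell r}m_ry_r,\qquad q_\ell=\kappa_\ell*\Phi_\ell(\gamma_\ell*z_\ell),\qquad p_r=c_r-\sum_\ell B_{\ell r}q_\ell, \tag{10}$$
in which $y_r$ is the response to $p_r$ and $B$ is rational. If $d$ is a common denominator, replace $B$ by $dB$ and $\Phi_\ell$ by $\Phi_\ell(\cdot/d)/d$. This makes $B$ integral and leaves $y$ and $p$ unchanged.

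**Step 3: A road network.** Form the bipartite multigraph with $|B_{\ell r}|$ edges between $\ell$ and $r$, each carrying the sign of $B_{\ell r}$. Free groups are residually finite [17], so this multigraph has finite covers of arbitrarily large girth. In such a cover, give each vertex the data and signals of its image. Then (10) still holds, with entries of $B$ in $\{0,\pm1\}$.

Turn each link vertex into a directed arc with its own endpoints. Give each population its own origin, its own destination and two routes. The first route visits its positive neighbors and the second its negative neighbors, in any order. Complete the routes with private arcs of constant delay.

The load on link $\ell$ is $z_\ell$ plus a constant, which we absorb into the argument of $\Phi_\ell$. Add constants so that every $\Phi_\ell\ge1$. Choose the private delays, also at least $1$, so that the first route has advantage $p_r$. These choices can be made in the base multigraph. Hence both routes always have reported delay below a constant $\Gamma$ that does not depend on the cover.

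Any other path from this origin to this destination must switch between private arcs of different populations. If it switches $k$ times, it does so at $k$ distinct links, and its reported delay is at least $k$. The successive populations and switching links form a closed walk of length $2k$ in the cover, without backtracking. If the girth exceeds $2\Gamma$, then $k>\Gamma$.

Every other path is thus worse than both designated routes at all times. Under an IPC EDM it stays empty if it starts empty. The periodic solution of (10) is therefore a periodic orbit of the network. ∎

## Appendix B: Proof of Proposition 1

Assume that there is no periodic orbit with rate functions in $\mathcal A$. Fix an admissible $T$.

**Step 1: Separation.** Every real linear functional on $\mathbb C^M$ has the form $[f,g]\mapsto-\langle f,\mathcal Gg\rangle$. Here $\mathcal G$ is a real convolution operator supported on the harmonics $1\le|n|\le M$. Write $\mathcal Gu(t)=\alpha(u(t-\cdot))$, where $\alpha$ is a linear functional with $\alpha(1)=0$.

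We first show that nonnegativity on $\mathcal E_M$ implies
$$\alpha(u)\ge0\quad\text{if }u\in\mathcal P_M,\ u\ge0,\ u(0)=0. \tag{11}$$
By adding a small multiple of $1-\cos\omega t$, we may assume that $0$ is the only zero of $u$ in a period. As $A\to\infty$, Smith's response to $A(\epsilon-u)$ tends almost everywhere to the indicator of $\{u<\epsilon\}$. Thus $\mathcal Gu$ has nonnegative mean on that set, and $\epsilon\downarrow0$ gives $\mathcal Gu(0)\ge0$. Reflecting $u$ gives (11).

Every $u\in\mathcal P_M$ can be written as
$$u(s)=u(0)+u'(0)\frac{\sin\omega s}{\omega}+(1-\cos\omega s)f(s),\qquad f\in\mathcal P_{M-1}.$$
By (11), the functional $f\mapsto\alpha((1-\cos\omega s)f)$ is positive. So it is bounded by $\alpha(1-\cos\omega s)\|f\|_\infty$.

If a functional vanishes on $\mathcal E_M$, then both $\alpha$ and $-\alpha$ satisfy (11), and $\mathcal G$ is a multiple of $d/dt$. That multiple is zero, because $\langle y,\dot p\rangle=-\langle\dot y,p\rangle<0$ when $p$ changes sign. Hence $\mathcal E_M$ has nonempty interior. Lemma 3 and separation now give a nonzero $\alpha$ with
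$$\langle y,\mathcal Gp\rangle\le0,\qquad \big\langle\Phi(\gamma*z),\ t\mapsto\alpha\big((z\star\kappa)(t+\cdot)\big)\big\rangle\le0 \tag{12}$$
for all generators of $\mathcal E_M$ and $\mathcal L_M$. The second inequality is $\langle z,\mathcal Gq\rangle\le0$ with the convolutions transposed.

**Step 2: The limit $M\to\infty$.** Normalize so that $|\alpha(\sin\omega s)|+\alpha(1-\cos\omega s)=1$. By the bound in Step 1, a subsequence converges on every trigonometric polynomial to a nonzero functional $\alpha_T$.

The positive functional $f\mapsto\alpha_T((1-\cos\omega s)f)$ is given by a finite measure. Represent the circle by $(-\sqrt T,T-\sqrt T]$, and put $\chi(s)=\max(-1,\min(s,1))$. Changing the density of the measure, we obtain
$$\alpha_T(u)=-c_Tu'(0)+\int\frac{u(s)-u(0)-u'(0)\chi(s)}{\min(s^2,1)}\,\eta_T(ds),$$
where $\eta_T\ge0$ and the integrand equals $u''(0)/2$ at zero. Rescale so that $|c_T|+\eta_T(\mathbb R)=1$. This functional is continuous in the $C^2$ norm, so (12) extends to smooth periodic $p$ and $z$.

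**Step 3: Two consequences of (12).** First,
$$\alpha_T(z\star\kappa)\ge0\quad\text{if }\gamma*z\text{ is minimal at }0. \tag{13}$$
For a unique minimizer, let $\Phi$ approach minus the indicator of $(-\infty,(\gamma*z)(0)+\epsilon)$, and then let $\epsilon\downarrow0$. In general, perturb $z$ by a small multiple of a first harmonic to make the minimizer unique.

Second, let $Hp$ be the primitive of $\mathcal Gp$ with mean zero, so that $\langle\dot y,Hp\rangle\ge0$. We may replace $\phi$ by $\epsilon\phi$; for Smith's rate function this only rescales $p$. As $\epsilon\downarrow0$, the response tends uniformly to a constant $\bar y$, and
$$\dot y/\epsilon\to(1-\bar y)\phi(p)-\bar y\phi(-p).$$
The limit has mean zero. Therefore, if $p$ changes sign,
$$\frac{\langle\phi(p),Hp\rangle}{\langle\phi(p),1\rangle}\ge\frac{\langle\phi(-p),Hp\rangle}{\langle\phi(-p),1\rangle}. \tag{14}$$

**Step 4: The limit $T\to\infty$.** Put
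$$\theta_T=T^{-1}\int(s-\chi(s))\,\eta_T(ds)\in[-T^{-1/2},1].$$
Along a sequence of admissible periods, $c_T\to c$, $\theta_T\to\theta\ge0$, and $\eta_T\to\eta$ weakly on the compact space $[-\infty,\infty]$. The normalization is preserved.

Let $u\in C_c^\infty(\mathbb R)$ satisfy $u\ge-1$ and $u(0)=-1$, and let $f$ be the periodization of $u(-\cdot)$. Apply (14) with Smith's rate function and $p=1+f-\epsilon$, and let $\epsilon\downarrow0$. If the minimizer of $f$ is not unique, perturb as in Step 1. This gives
$$\langle1+f,1\rangle\,Hf(0)\le\langle f,Hf\rangle. \tag{15}$$

A primitive of $\mathcal Gf$ is
$$c_Tf(t)+\int\frac{\chi(s)f(t)-\int_0^sf(t-v)dv}{\min(s^2,1)}\,\eta_T(ds).$$
It is bounded uniformly in $t$ and $T$, and its mean is $(c_T/T-\theta_T)\int u$. The right side of (15) is thus $O(1/T)$. Passing to the limit yields
$$c+\int_{[-\infty,\infty]}\frac{\chi(s)+\int_0^su}{\min(s^2,1)}\,\eta(ds)\ \ge\ \theta\int u, \tag{16}$$
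where the integrand is continuous and vanishes at zero.

Add to $u$ a large multiple of a nonnegative bump supported in $(-\infty,0)$. This lowers the left side of (16) and raises the right side. Since the bump and its multiple are arbitrary, $\theta=0$ and $\eta([-\infty,0))=0$.

Put $b=\eta(\{0\})/2$ and $\lambda=\eta/\min(s^2,1)$ on $(0,\infty]$. Choose $u$ with values in $[-1,0]$ and equal to $-1$ on $[0,A]$, where $A>1$. Then (16) gives
$$c\ge\int\big(\min(s,A)-\chi(s)\big)\lambda(ds).$$
Letting $A\to\infty$ shows that $\lambda(\{\infty\})=0$, that $\int\min(s,s^2)\lambda(ds)<\infty$, and that
$$a:=c-\int(s-\chi(s))\lambda(ds)\ge0 .$$
The triple $(a,b,\lambda)$ defines $h\in\mathcal C$, which is nonzero by the normalization.

No mass escapes to infinity. So if smooth periodic functions $u_T$ are uniformly bounded and converge to $u$ locally in $C^2$, then
$$\alpha_T(u_T)\to-au'(0)+bu''(0)+\int\big(u(s)-u(0)-su'(0)\big)\lambda(ds). \tag{17}$$
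If $u$ vanishes for large positive $s$, this limit equals $\int u''dh$. Applying (13) and (17) to the periodizations of $z$ proves (4).

**Step 5: All rate functions.** Suppose that $\mathcal A$ contains every rate function. Choose $f\in C_c^\infty(\mathbb R)$ equal to $1$ on $[1,2]$, equal to $2$ on $[4,5]$, and greater than $2$ on $(3,4)$. Arrange that $f$ takes the values $1$ and $2$ at only finitely many other points. Let $\psi\ge0$ be smooth and positive exactly on $(3,4)$, and put $f_k=f+k\psi$ for $k\ge0$.

Apply (14) to the periodization of $f_k-3/2$, with rate functions that converge pointwise, and boundedly on bounded sets, to the indicator of $\{1/2\}$. We obtain
$$\int_4^5Hf_k\ge\int_1^2Hf_k .$$
By (17), $\mathcal Gf_k\to\frac{d}{dt}L_hf_k$ pointwise and boundedly as $T\to\infty$. The inequality therefore holds with $L_h$ in place of $H$.

Now $L_h\psi=0$ on $[1,2]$, while on $[4,5]$,
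$$L_h\psi(t)=-\int\!\!\int_0^\xi\psi(t-s)\,ds\,\lambda(d\xi)\le0 .$$
If $\lambda\ne0$, this is strictly negative near $t=4$, and $k\to\infty$ gives a contradiction. Hence $\lambda=0$. ∎
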